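# Deterministic Convex Optimization Cannot Hide Communication Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper we determine how much a communication delay slows down deterministic first-order convex optimization. Suppose that $n$ workers evaluate a convex Lipschitz function on $\mathbb R^d$, and that each answer arrives $\tau$ steps after it is requested. As long as $n\tau\le e^{\sqrt d}$, we prove that the time needed to reach error $\epsilon$ over the unit ball is $\Theta\big(\tau d\log(1+1/(d\epsilon^2))\big)$. This is the time taken by a method that sends one query and waits for the reply. Equivalently, deterministic parallel and sequential complexity agree up to a constant factor. Earlier lower bounds establish this only up to about $\sqrt d$ rounds. We show that the exponent $\sqrt d$ in our condition is sharp up to polylogarithmic factors. Finally, we conclude that the known parallel speedups from randomized smoothing cannot be derandomized.**

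## I. INTRODUCTION

In this paper we ask whether an optimization method can make use of the time during which its messages are in transit. For deterministic methods and general convex objectives we show that it cannot. Keeping the links full, or adding workers, saves at most a constant factor unless more than $e^{\sqrt d}$ queries are outstanding at once. We also show that a speedup becomes possible just beyond this threshold, and we treat smooth objectives and non-Euclidean norms.

The question comes from the work of Tsianos and Rabbat [1], who analyze distributed dual averaging [2] under fixed link delays. They observe that a processor can complete many iterations during a single transmission, and they model a link as a chain of relays that accepts a new message at every step. Their convergence bound deteriorates with the delay. It is natural to ask how much of this loss a better method could avoid. We study the basic case in which the points at which to evaluate the objective are chosen at one end of a delayed link, and the evaluations are made at the other.

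The problem is closely tied to Nemirovski's question [3] of how much is gained by making $Q$ oracle calls per round. On the cube he proved a lower bound of order $(d/\log(2Qd))^{1/3}\log(1/\epsilon)$ rounds, against a sequential complexity of order $d\log(1/\epsilon)$ [4]. Related bounds for other norms, for delayed oracles and for randomized methods appear in [5]–[8]. The closest result to ours is due to Bubeck, Jiang, Lee, Li and Sidford [9]. They show that, for polynomial $Q$, the rate $K^{-1/2}$ after $K$ rounds cannot be improved while $K\lesssim\sqrt{d/\log^3 d}$. Beyond about $\sqrt d$ rounds faster methods exist [9]–[13], and all of them use randomized smoothing. We prove that for deterministic methods the sequential rate remains optimal for *every* number of rounds. On the cube we replace Nemirovski's exponent $1/3$ by $1$.

Our adversary assigns a height to each query by taking a quantile. The height is low enough that the admissible subgradients have probability at least $\rho$ under a Gaussian law. It is also high enough that it constrains later answers on an event of probability at most $\rho$. Concentration of measure then lets the adversary answer a whole batch with essentially one new direction.

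Prescribing the measure of a subdifferential is familiar from semi-discrete optimal transport [14]. We also use resisting oracles [4], and we freeze nearly tight constraints as Lovett and Meka do [15]. Results in a similar spirit are the hardness of deterministic volume computation [16] and Matoušek's $e^{\Omega(\sqrt d)}$ lower bound for weak $\epsilon$-nets [17].

Section II reviews the problem without delays. Section III introduces the delay model and proves the main result. Section IV discusses randomized methods, smooth objectives, other norms and very large batches. Section V concludes.

## II. CONVEX OPTIMIZATION WITHOUT DELAYS

Let $f:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz with respect to a norm $\|\cdot\|$ whose unit ball is $\mathcal X$. The norm is Euclidean unless stated otherwise. The *error* of a point $\hat x$ is
$$f(\hat x)-\min_{x\in\mathcal X}f(x).$$
Other radii and Lipschitz constants follow by scaling. The letters $c,C$ denote positive absolute constants whose values may change.

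Our upper bounds use an oracle that returns a value and a subgradient. Our lower bounds hold for every *local* oracle, meaning one that gives the same answer at $z$ for two functions that agree near $z$. They allow queries and outputs anywhere in $\mathbb R^d$, and unlimited computation. Define
$$S(d,\epsilon)=d\log\Big(1+\frac1{d\epsilon^2}\Big). \tag{1}$$
This is of order $\epsilon^{-2}$ for $\epsilon\ge d^{-1/2}$, and of order $d\log(1/\epsilon)$ for $\epsilon\le 1/(2d)$.

*Theorem 1 (Sequential Bound):* For $\epsilon\le1/2$, a deterministic method reaches error $\epsilon$ with at most $C\,S(d,\epsilon)$ queries.

The two extreme regimes are classical [4]. We include a short proof that also covers the transition between them. It uses a smoothed volume, as in [18].

*Proof:* If $d\epsilon^2\ge1$, use the subgradient method. Otherwise let $\sigma=\epsilon/3$. For a nonempty compact convex set $\mathcal P\subseteq\mathcal X$ put
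$$w_{\mathcal P}(y)=e^{-\operatorname{dist}(y,\mathcal P)^2/(2\sigma^2)},\qquad W(\mathcal P)=\int w_{\mathcal P}.$$
Let $Y$ have the log-concave density $w_{\mathcal P}/W(\mathcal P)$, and let $\Pi_{\mathcal P}$ be the projection onto $\mathcal P$. The map $y\mapsto y-\Pi_{\mathcal P}y$ is $1$-Lipschitz, so integration by parts gives
$$\mathbb E(Y-\Pi_{\mathcal P}Y)=0,\qquad \mathbb E\langle g,Y-\Pi_{\mathcal P}Y\rangle^2\le\sigma^2\|g\|^2. \tag{2}$$
In particular $z=\mathbb EY$ lies in $\mathcal P$. Starting from $\mathcal P=\mathcal X$, query $z$, obtain a subgradient $g$, and replace $\mathcal P$ by
$$\mathcal P'=\{x\in\mathcal P:\langle g,x-z\rangle\le-\epsilon\}.$$
As long as no query has error at most $\epsilon$, this set contains a minimizer.

The integral of $w_{\mathcal P'}\le w_{\mathcal P}$ over $\{y:\langle g,y-z\rangle<0\}$ is at most $(1-1/e)W(\mathcal P)$, by Grünbaum's inequality [19]. Over the complement it is at most $W(\mathcal P')/9$, by (2) for $\mathcal P'$ and Chebyshev's inequality. Thus $W(\mathcal P')\le\frac34W(\mathcal P)$.

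A nonempty $\mathcal P$ has $W(\mathcal P)\ge(2\pi\sigma^2)^{d/2}$. Using $\operatorname{dist}(y,\mathcal X)^2\ge\|y\|^2/(1+a)-1/a$ with $a=1/(d\sigma^2)$, we also have
$$W(\mathcal X)\le\big(2\pi\sigma^2e(1+a)\big)^{d/2}.$$
Hence the best of the first $C\,S(d,\epsilon)$ queries has error at most $\epsilon$. ∎

## III. LOWER BOUND WITH DELAYS

We first describe the delay model and reduce it to rounds of parallel queries. We then state three lemmas that hold for every norm, and use them to construct a hard function.

### A. Delay Model

At each step a method sends at most $n$ query points to its workers. The answer to a query sent at step $t$ can be used from step $t+\tau$ onwards. In the notation of [1], a round trip over the link $(i,j)$ gives $\tau=b_{ij}+b_{ji}+1$. A method with running time $T$ produces its output at step $T+1$.

Split time into blocks of $\tau$ steps. The queries of one block depend only on answers to queries of earlier blocks, and the output depends only on the first $\lfloor T/\tau\rfloor$ blocks. The method is therefore a parallel method with
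$$K=\lfloor T/\tau\rfloor\ \text{ rounds of at most }\ Q=n\tau\ \text{ queries.} \tag{3}$$
Conversely, any $K$ sequential queries can be made in time $K\tau$.

### B. Resisting a Batch of Queries

Fix $Q$. A *batch rule* assigns to every finite sequence of functions $\phi_1,\dots,\phi_{k-1}$ a nonempty set $Z_k$ of at most $Q$ points. We say that a gap $\alpha\in(0,1]$ is *achievable for $K$ rounds* if, for every batch rule, there are convex $1$-Lipschitz functions $\phi_1,\dots,\phi_K$ and a point $x^*\in\mathcal X$ such that

- **(R1)** $\phi_k(z)\ge0$ for all $z\in Z_k$;
- **(R2)** $\phi_l(z)\le\phi_k(z)$ for all $z\in Z_k$ and $l>k$;
- **(R3)** $\phi_k(x^*)\le-\alpha$ for all $k$.

A gap that is achievable for $K$ rounds is also achievable for fewer rounds.

*Lemma 1:* Suppose that $\alpha$ is achievable for $K+1$ rounds. Consider a deterministic method that makes $K$ rounds of at most $Q$ queries and then outputs at most $Q$ points. There is a convex $1$-Lipschitz $f$ on which every output has error at least $\alpha/2$.

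*Proof:* Let $\delta=\alpha/(2K+2)$ and $f_k=\max_{j\le k}(\phi_j-j\delta)$. Define a batch rule by running the method with round $k$ answered according to $f_k$, and let $Z_{K+1}$ be its set of outputs. Take the functions provided for this rule, and set $f=f_{K+1}$.

If $z\in Z_k$, $l>k$ and $\|x-z\|\le\delta/2$, then (R2) gives
$$\phi_l(x)-l\delta\le\phi_k(z)+\delta/2-(k+1)\delta\le\phi_k(x)-k\delta .$$
Therefore
$$f=f_k\quad\text{within distance }\delta/2\text{ of }Z_k, \tag{4}$$
and the simulated run is the true run on $f$. By (R1) every output has value at least $-(K+1)\delta=-\alpha/2$. By (R3), $f(x^*)\le-\alpha$. ∎

The next lemma repeats a construction at a smaller scale, in the manner of [3].

*Lemma 2:* If $\alpha$ is achievable for $K$ rounds, then $(\alpha^2/42)^J$ is achievable for $JK$ rounds, for every $J\ge1$.

*Proof:* We show that if $\alpha'$ is achievable for $K'$ rounds, then $\alpha^2\alpha'/42$ is achievable for $K+K'$ rounds. The lemma follows by induction.

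In the first $K$ rounds use the construction with gap $\alpha$, but present its functions $\phi_k$ as
$$\tilde\phi_k(x)=\max\{\phi_k(x),\|x\|-2\}+\alpha/4 .$$
Let $x'$ be its point in (R3), and put $\sigma=\alpha/2$ and $a=\alpha/14$. In the remaining rounds apply the second construction to the points $(z-x')/\sigma$, and present its functions $\psi_l$ as
$$\tilde\psi_l(x)=a\sigma\,\psi_l\big((x-x')/\sigma\big).$$
Let $x''$ be its point in (R3).

Property (R1) holds, and (R2) holds within each group of rounds. Since $\psi_l(u)\le\|u-x''\|\le\|u\|+1$, a query $z\in Z_k$ with $k\le K$ satisfies
$$\tilde\psi_l(z)\le a(\|z\|+3/2)\le\max\{0,\|z\|-2\}+\alpha/4\le\tilde\phi_k(z).$$
So (R2) holds across the two groups as well.

The point $x'+\sigma x''$ has norm at most $3/2$. At this point $\tilde\phi_k\le-\alpha/4$ and $\tilde\psi_l\le-\alpha^2\alpha'/28$. Scaling all arguments and values by $2/3$ completes the proof. ∎

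We now describe the quantile construction. Fix a random vector $G$ in $\mathbb R^d$ and a number $\rho\in(0,1)$. We maintain a list of pairs $(x,y)$, each consisting of a point and a height. Some pairs, including the first, are *anchors* that we choose freely. The others are queries, at most $N$ in total, which are appended one at a time. A repeated point counts as a new query.

To append a query $z$, let
$$H_z(g)=\max_{(x,y)}\big(\langle g,x\rangle-y\big),$$
where the maximum is over the pairs already listed. Choose the height $y_z$ to be a quantile satisfying
$$\mathbb P\big(\langle G,z\rangle-H_z(G)>y_z\big)\le\rho\le\mathbb P\big(\langle G,z\rangle-H_z(G)\ge y_z\big). \tag{5}$$
The closed convex set
$$A_z=\{g:\langle g,z\rangle-H_z(g)\ge y_z\}$$
then has probability at least $\rho$. Once all queries of round $k$ are listed, choose slopes $g_z\in A_z$ and define
$$\ell_z(x)=\langle g_z,x\rangle-H_z(g_z),\qquad \phi_k=\max_{z\in Z_k}\ell_z. \tag{6}$$
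All the sets $A_z$ of a round are fixed before any slope of that round is chosen.

*Lemma 3:* For every choice of slopes $g_z\in A_z$ the following hold.

1. The functions (6) satisfy (R2).
2. If the anchor $(a,y)$ precedes $z$, then $\ell_z(x)\le y+\langle g_z,x-a\rangle$ for all $x$.
3. Let $z\in Z_k$. Suppose that, with probability greater than $N\rho$, the inequality $y+\langle G,z-a\rangle\ge0$ holds for all anchors $(a,y)$ preceding $z$. Then $\phi_k(z)\ge0$.

*Proof:* By the definition of $H_z$, we have $\ell_z(x)\le y$ for every pair $(x,y)$ preceding $z$. Since $g_z\in A_z$, we also have $\ell_z(z)\ge y_z$. This proves the second claim. It also gives $\phi_l(z)\le y_z\le\phi_k(z)$ for $z\in Z_k$ and $l>k$, which is the first.

By (5), appending a query increases the maximum of $\langle G,x\rangle-y$ over the list with probability at most $\rho$. Outside an event of probability at most $(N-1)\rho$, the maximum defining $H_z(G)$ is therefore attained at an anchor. Under the hypothesis of the third claim it follows that
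$$\mathbb P\big(\langle G,z\rangle-H_z(G)\ge0\big)>\rho .$$
Comparing with (5) gives $y_z\ge0$. ∎

### C. The Lower Bound on the Euclidean Ball

Let $G\sim\mathcal N(0,I/d)$. We use the following standard facts.

- **(G1)** For every closed set $A$, $\mathbb P(G\in A)\,\mathbb P(\operatorname{dist}(G,A)\ge t)\le e^{-dt^2/4}$ [20].
- **(G2)** If $P$ is an orthogonal projection of rank at least $0.9d$, then $\mathbb P(\|PG\|\le0.9)\le e^{-cd}$ [20].
- **(G3)** A matrix whose $s$ columns are independent copies of $G$ has operator norm above $3/2+\sqrt{s/d}$ with probability at most $e^{-d/8}$ [21].
- **(G4)** If $E_1,\dots,E_J$ are closed, convex and symmetric about $0$, then $\mathbb P(G\in\bigcap_iE_i)\ge\prod_i\mathbb P(G\in E_i)$ [22].

*Lemma 4:* Let $d$ be larger than an absolute constant and let $Q\le e^{\sqrt d}$. For all integers $1\le s\le10^{-5}d$ and $1\le J\le\sqrt d$, the gap $32^{-J}/(2\sqrt s)$ is achievable for $sJ$ rounds.

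*Proof:* Fix a batch rule. Divide the $K=sJ$ rounds into $J$ phases of $s$ rounds, and set
$$N=KQ,\qquad\rho=e^{-2\sqrt d},\qquad\eta=5d^{-1/4},\qquad m_i=\frac{32^{1-i}}{3\sqrt s}.$$
For large $d$ we have $\eta\le1/32$ and
$$N\rho\le d^{3/2}e^{-\sqrt d}<2^{-J-1}. \tag{7}$$

Draw independent copies $G_1,\dots,G_K$ of $G$. Obtain $v_k$ from $G_k$ by rounding each coordinate towards zero to a multiple of $1/d$. The rounding makes the construction a function of countably valued random variables, so the batch rule need not be measurable. We have $\|v_k-G_k\|\le d^{-1/2}$. The coordinates of $v_k$ are independent, symmetric, and no larger in magnitude than those of $G_k$, so
$$\mathbb E\,e^{\langle a,v_k\rangle}\le e^{\|a\|^2/(2d)}\quad\text{for all }a. \tag{8}$$

*The construction.* We define points $x_1=0,x_2,\dots,x_{K+1}$ and take $x^*=x_{K+1}$. Write $a_i=x_{(i-1)s+1}$ for the point at which phase $i$ begins. Round $k$, belonging to phase $i$, has three steps.

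1. Append the anchor $(x_k,m_i/8)$, followed by the queries in $Z_k$.
2. For each $z\in Z_k$, let $g_z$ be the point of $A_z$ nearest to $v_k$, and put $u_z=g_z-v_k$. Define $\phi_k$ by (6) and present $\phi_k/3$ to the batch rule.
3. Set $x_{k+1}=x_k-m_iP_kv_k$.

Here $P_k$ is the projection onto the orthogonal complement of the following vectors:

- all $v_l$ and $P_lv_l$ from earlier rounds $l$ of phase $i$;
- those $v_l$ from phases $j<i$ for which
$$\langle v_l,x_k-a_i\rangle\ge2^{i-j}m_i. \tag{9}$$

The projection $P_k$ and the sets $A_z$, $z\in Z_k$, depend only on $v_1,\dots,v_{k-1}$.

*A good outcome.* We claim that the following hold simultaneously with positive probability.

- **(a)** For each phase, the matrix whose columns are its vectors $v_k$ has operator norm at most $2$.
- **(b)** $\|u_z\|\le\eta$ for every query $z$.
- **(c)** $\|P_kv_k\|^2\ge3/4$ whenever $P_k$ has rank at least $0.9d$.
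- **(d)** $\langle u_z,x^*-x_{k+1}\rangle\le m_i/16$ whenever $z\in Z_k$, round $k$ is in phase $i$, and $\|u_z\|\le\eta$.

Rounding changes the matrix in (a) by at most $\sqrt{s/d}$ in norm. So (a) and (c) fail with total probability at most $Je^{-d/8}+Ke^{-cd}$, by (G3) and (G2).

For (b), condition on the rounds before $k$. By (G1), each $z\in Z_k$ has $\operatorname{dist}(G_k,A_z)\ge4d^{-1/4}$ with probability at most $e^{-4\sqrt d}/\rho=\rho$.

For (d), condition on $v_1,\dots,v_k$. The quantity in question is a sum over the later rounds $l$ of terms $-m_j\langle P_lu_z,v_l\rangle$, where $j$ is the phase of $l$. The squares of these coefficients $m_j$ sum to at most $2sm_i^2$. Applying (8) successively and then Chernoff's bound, the failure probability for one query is at most
$$\exp\Big(-\frac{d}{1024\,s\eta^2}\Big)\le\rho .$$

The total failure probability is at most $Je^{-d/8}+Ke^{-cd}+2N\rho<1$. Fix an outcome satisfying (a)–(d).

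*Norms and ranks.* By (a), $\|v_k\|\le2$. Thus $\|g_z\|\le3$ and $\phi_k/3$ is $1$-Lipschitz. The steps within a phase are mutually orthogonal. Hence
$$\|x_k-a_i\|^2\le4sm_i^2 \tag{10}$$
throughout phase $i$, including at its end point $a_{i+1}$. In particular $\|x^*\|\le2\sqrt s\sum_im_i\le1$.

By (a) and (10), the squares of $\langle v_l,x_k-a_i\rangle$ over the rounds $l$ of an earlier phase $j$ sum to at most $16sm_i^2$. At most $16s\,4^{j-i}$ of these rounds satisfy (9). Therefore $P_k$ has rank at least $d-2s-16s/3\ge0.9d$, and (c) applies in every round.

*Property (R1).* Let $E_i$ be the set of vectors $g$ such that $|\langle g,x-a_i\rangle|\le m_i/32$ whenever $x$ is an anchor point of phase $i$ or $x=a_{i+1}$. These sets are closed, convex and symmetric.

Keep the points $x_k$ fixed and let $G$ be a fresh Gaussian vector. Along phase $i$, the values $\langle G,x_k-a_i\rangle$ are partial sums of independent centered Gaussians, with total variance at most $4sm_i^2/d$. Kolmogorov's maximal inequality gives
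$$\mathbb P(G\notin E_i)\le4096\,s/d\le1/2 .$$
By (G4), the set $E=\bigcap_iE_i$ has probability at least $2^{-J}$.

If $g\in E$, $l\le k$, and round $l$ is in phase $j$, then
$$|\langle g,x_k-x_l\rangle|\le\frac1{32}\Big(m_j+\sum_{i\ge j}m_i\Big)\le\frac{m_j}8 .$$
Let $z\in Z_k$. By symmetry, with probability at least $2^{-J-1}$ we have both $G\in E$ and $\langle G,z-x_k\rangle\ge0$. In that case $m_j/8+\langle G,z-x_l\rangle\ge0$ for every anchor $(x_l,m_j/8)$ preceding $z$. Lemma 3 and (7) now give (R1). Lemma 3 also gives (R2).

*Property (R3).* Let round $k$ belong to phase $i$. The later steps of this phase are orthogonal to $v_k$.

In a later phase $j$, the quantity $\langle v_k,x_l-a_j\rangle$ starts at zero and changes by at most $4m_j$ per round. Once it reaches $2^{j-i}m_j$, rule (9) keeps it constant for the rest of that phase. Consequently
$$\langle v_k,x^*-x_{k+1}\rangle\le\sum_{j>i}(2^{j-i}+4)m_j\le\Big(\frac1{15}+\frac4{31}\Big)m_i\le\frac{m_i}4. \tag{11}$$
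For $z\in Z_k$, apply Lemma 3 with the anchor $(x_k,m_i/8)$. Using (b), (c), (d) and (11),
$$\begin{aligned}
\ell_z(x^*)&\le\frac{m_i}8+\langle v_k+u_z,\,x^*-x_k\rangle\\
&=\frac{m_i}8-m_i\|P_kv_k\|^2-m_i\langle u_z,P_kv_k\rangle+\langle v_k,x^*-x_{k+1}\rangle+\langle u_z,x^*-x_{k+1}\rangle\\
&\le m_i\Big(\frac18-\frac34+\frac1{16}+\frac14+\frac1{16}\Big)=-\frac{m_i}4 .
\end{aligned}$$
The functions $\phi_k/3$ therefore have gap at least $m_J/12\ge32^{-J}/(2\sqrt s)$. ∎

It remains to choose the parameters. Let $s_0=\lfloor10^{-5}d\rfloor$ and $K_0=s_0\lfloor\sqrt d\rfloor$.

- If $K\le s_0$, apply Lemma 4 with $s=K$ and $J=1$.
- If $s_0<K\le K_0$, apply it with $s=s_0$ and $J=\lceil K/s_0\rceil$.
- If $K>K_0$, the gap $\alpha$ obtained for $K_0$ rounds satisfies $\alpha^2/42\ge e^{-8\sqrt d}$. Lemma 2 with $\lceil K/K_0\rceil$ copies then gives the gap $e^{-16\sqrt d\,K/K_0}$.

In all three cases the gap
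$$\alpha_K=c\,K^{-1/2}e^{-CK/d} \tag{12}$$
is achievable for $K$ rounds.

Now suppose that a method guarantees error $\epsilon$ in $K$ rounds, and put $\kappa=(K+1)/d$. Lemma 1 and (12) give $1/(d\epsilon^2)\le C\kappa e^{C\kappa}$. After enlarging $C$, this implies $1+1/(d\epsilon^2)\le e^{C\kappa}$, and so $K+1\ge c\,S(d,\epsilon)$. Since $S(d,\epsilon)\ge\log(1+\epsilon^{-2})$, the additive one can be dropped for small $\epsilon$. Together with Theorem 1 and (3), this proves the following.

*Theorem 2 (Main Result):* There are absolute constants $c,C,d_0,\epsilon_0>0$ such that the following hold for all $d\ge d_0$, $Q\le e^{\sqrt d}$ and $0<\epsilon\le\epsilon_0$.

1. Every deterministic method with $K$ rounds of at most $Q$ queries has error at least $c\,(K+1)^{-1/2}e^{-CK/d}$ on some convex $1$-Lipschitz function.
2. The least number of rounds in which a deterministic method can guarantee error $\epsilon$ lies between $c\,S(d,\epsilon)$ and $C\,S(d,\epsilon)$.
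3. If $n\tau\le e^{\sqrt d}$, the least time in which a deterministic method can guarantee error $\epsilon$ under delay $\tau$ lies between $c\,\tau S(d,\epsilon)$ and $C\,\tau S(d,\epsilon)$.

## IV. CONSEQUENCES AND LIMITS OF THE ANALYSIS

We now vary the assumptions of Theorem 2 one at a time.

### A. Randomized methods

Our hard function depends on the queries of the method, and some such dependence is unavoidable. The randomized methods of [12], [13] reach expected error $\epsilon$ in $\tilde O(d^{1/3}\epsilon^{-2/3})$ rounds with $\tilde O(d^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ queries in total, where $\tilde O$ hides logarithmic factors. On a single worker, a round of $k$ queries takes at most $k+\tau$ steps. At $\epsilon=d^{-1/2}$ the running times are therefore
$$\tilde O(d+\tau d^{2/3})\ \text{ with randomization},\qquad\Theta(\tau d)\ \text{ without it}.$$
A delay of $d^{1/3}$ costs a randomized method only logarithmic factors, while it slows every deterministic method by a factor of order $d^{1/3}$. Separations between deterministic and randomized methods are known for finite sums [23] and for nonsmooth nonconvex problems [24]. We know of no earlier polynomial separation for a single convex function.

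A small amount of randomness does not help. A method that uses $r$ random bits can be run on all $2^r$ seeds at once, with all its outputs reported. Lemma 1 and (12) then give the following.

*Corollary 1:* Suppose that a method uses at most $r$ random bits and $2^rQ\le e^{\sqrt d}$. Then there is a single function on which the error bound of Theorem 2 holds for every value of those bits.

### B. Smooth objectives

Equation (4) leaves room for local smoothing, as in [25]. In the proof of Lemma 1 take $\nu=\delta/4$, and answer round $k$ according to $\nu f_k^\nu$, where
$$f^\nu(x)=\min_y\Big\{f(y)+\frac{\|x-y\|^2}{2\nu}\Big\}.$$
The minimizing $y$ lies within distance $\nu$ of $x$. By (4), $f^\nu=f_k^\nu$ near $Z_k$, so the simulation is again correct.

The function $\nu f^\nu$ is convex with a $1$-Lipschitz gradient, and $f-\nu/2\le f^\nu\le f$. The error on $\nu f^\nu$ is thus at least $\nu\alpha/4=\alpha^2/(32(K+1))$. Inserting (12) proves the following.

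*Corollary 2:* Let $d\ge d_0$ and $Q\le e^{\sqrt d}$. Every deterministic method with $K$ rounds of at most $Q$ queries has error at least $c\,(K+1)^{-2}e^{-CK/d}$ on some convex function with a $1$-Lipschitz gradient.

Hence Nesterov's accelerated method [26] is optimal, up to a constant factor, among deterministic parallel methods for all $K\le d$.

### C. Other norms

Let the norm be $\ell_q$ with $2\le q\le\infty$, and let $Q$ be arbitrary. Put
$$\rho=\frac1{4Qd},\qquad w=\lceil128\log(4Qd)\rceil,\qquad D=\lfloor d/w\rfloor,$$
and suppose that $K\le D/16$. Form $w$ disjoint groups of $D$ coordinates. Let $G$ have exactly one nonzero entry in each group, equal to $\pm1$, with all positions and signs independent and uniform.

Run the quantile construction with the single anchor $(0,0)$ and $N=KQ$. Since $\mathbb P(\langle G,z\rangle\ge0)\ge1/2>N\rho$, Lemma 3 gives (R1) and (R2).

In a product of $w$ probability spaces, the Hamming distance to a set $A$ is at least $t$ with probability at most $e^{-t^2/w}/\mathbb P(A)$ [27]. For $A=A_z$ and $t=w/8$, this bound is at most $\rho$. So with probability at least $3/4$, a fresh copy $v_k$ of $G$ has the following property: for every $z\in Z_k$, some $g_z\in A_z$ in the support of $G$ differs from $v_k$ in at most $w/8$ groups.

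By Markov's inequality, with probability at least $1/2$, at most $w/8$ of the positions of $v_k$ have been used by $v_1,\dots,v_{k-1}$. Choose $v_k$ with both properties.

After the last round, define $\xi\in\{-1,0,1\}^d$ as follows. At a position used by some $v_k$, give $\xi$ the sign opposite to that of the first use. Elsewhere set it to zero. At least $3w/4$ groups contribute $-1$ to $\langle g_z,\xi\rangle$, so $\langle g_z,\xi\rangle\le-w/2$.

We have $\|\xi\|_q\le(Kw)^{1/q}$, and each $g_z$ has dual norm $w^{1-1/q}$. Take $x^*=\xi/(Kw)^{1/q}$, and present the functions $\phi_k/w^{1-1/q}$ to the batch rule. By Lemma 3, (R3) holds with gap $\frac12K^{-1/q}$. For $q=\infty$ this gap is $1/2$, and Lemma 2 extends it to the gap $168^{-J}$ for $JK$ rounds. Lemma 1 gives the following.

*Theorem 3:* Consider deterministic methods with at most $Q$ queries per round.

1. For $2\le q\le\infty$ and $K+1\le cd/\log(2Qd)$, the worst-case error in the $\ell_q$ problem after $K$ rounds is at least $\frac14(K+1)^{-1/q}$.
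2. For $q=\infty$, $\log(2Qd)\le cd$ and $\epsilon\le\epsilon_0$, guaranteeing error $\epsilon$ requires at least
$$\frac{c\,d}{\log(2Qd)}\,\log\frac1\epsilon\quad\text{rounds.}$$

For fixed $q<\infty$ the first bound matches sequential mirror descent [4]. The second shows that, in Nemirovski's original problem on the cube, the deterministic speedup is $O(\log(2Qd))$.

### D. Very large batches

Finally, we show that the condition $Q\le e^{\sqrt d}$ cannot be weakened much. We use four facts from convex geometry. A random vector is *isotropic* if it has mean zero and identity covariance.

- **(F1)** An isotropic log-concave real variable exceeds $u\ge0$ with probability at most $e^{1-u}$ [19].
- **(F2)** An isotropic log-concave density on $\mathbb R^k$ is bounded by $C^k$ [28].
- **(F3)** A convex body whose uniform measure has mean $0$ and covariance $\Sigma$ contains $\Sigma^{1/2}\mathcal X$ [29].
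- **(F4)** The gauge $|\cdot|$ of such a body satisfies $\mathbb E|\Sigma^{1/2}\Gamma|\le\Lambda$, where $\Gamma\sim\mathcal N(0,I)$ and $\Lambda=C\log^C(d+1)$ [30].

*Lemma 5:* Let $d\ge2$, let $\mathcal P\subset\mathbb R^d$ be a convex body, and let $t\ge1$ be an integer. There is a set $Z$ of at most $\exp\big(Ct^{3/2}\sqrt d\log^C(d+1)\big)$ points that meets every convex body $\mathcal C\subseteq\mathcal P$ with $\operatorname{vol}\mathcal C\ge e^{-t}\operatorname{vol}\mathcal P$.

*Proof:* After an affine map, the uniform measure on $\mathcal P$ is isotropic. Let $Y$ be uniform on $\mathcal C$, with mean $b$ and covariance $\Sigma$. Its law is at most $e^t$ times the uniform measure on $\mathcal P$. Integrating (F1) gives $\|b\|\le t+2$.

Suppose that $k$ eigenvalues of $\Sigma$ are at most $\sigma^2$. With probability at least $1/2$, the projection of $Y-b$ onto their eigenvectors has norm at most $\sigma\sqrt{2k}$. Applying (F2) to the corresponding marginal of $\mathcal P$ gives
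$$1/2\le e^t(C_1\sigma)^k \tag{13}$$
for an absolute constant $C_1\ge1$.

Let $\sigma_0=1/(eC_1)$, and let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $\sigma_0^2$. By (13), $\Pi$ has rank at most $t$. Taking $k=1$ in (13) and using (F3), we see that $\mathcal C-b$ contains the ball of radius $e^{-t}/(2C_1)$.

Write $|\cdot|$ for the gauge of $\mathcal C-b$. Since $\sigma_0^2(I-\Pi)\preceq\Sigma$, Jensen's inequality and (F4) give $\mathbb E|(I-\Pi)\Gamma|\le\Lambda/\sigma_0$.

Given a vector $r$ and $\delta>0$, round its coordinates independently and without bias to adjacent multiples of $\delta$. Call the result $p$ and the error $\xi=p-r$. Then $\mathbb E\|p\|_1=\|r\|_1$ and $\mathbb E\|\Pi\xi\|\le\delta\sqrt t$. Each coordinate of $\xi$ is dominated in the convex order by a random sign times $\delta$, and hence by $\sqrt{\pi/2}\,\delta$ times a standard Gaussian. Thus $\mathbb E|(I-\Pi)\xi|\le2\delta\Lambda/\sigma_0$. By Markov's inequality, some outcome satisfies
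$$\|p\|_1\le4\sqrt d\,\|r\|,\qquad\|\Pi\xi\|\le4\delta\sqrt t,\qquad|(I-\Pi)\xi|\le8\delta\Lambda/\sigma_0. \tag{14}$$

Apply this repeatedly with $\delta_i=2^{-i}\sigma_0/(32\Lambda)$, starting from $r_0=b$ and setting $r_{i+1}=-\Pi\xi_i$. Then
$$\sum_{i=0}^Lp_i-b=\sum_{i=0}^L(I-\Pi)\xi_i+\Pi\xi_L .$$
By (14) the sum on the right has gauge at most $1/2$. For $L=\lceil Ct\rceil$ the last term also has gauge at most $1/2$, because of the ball contained in $\mathcal C-b$. Hence $\sum_ip_i\in\mathcal C$.

By (14), the integer vector $p_0/\delta_0$ has $\ell_1$ norm at most $Ct\Lambda\sqrt d$. For $i\ge1$, the integer vector $p_i/\delta_i$ has $\ell_1$ norm at most $32\sqrt{dt}$. Let $Z$ consist of all sums $\sum_ip_i$ obeying these bounds. This set does not depend on $\mathcal C$. At most $(2d+1)^k$ integer vectors have $\ell_1$ norm at most $k$, so $Z$ has the stated size. ∎

Start with $\mathcal P=\mathcal X$. In each round query $Z\cap\mathcal P$, and stop if a subgradient is zero. Otherwise intersect $\mathcal P$ with all the halfspaces $\{x:\langle g_z,x-z\rangle\le0\}$, where $g_z$ is the subgradient returned at $z$. The interior of the new set avoids $Z$. By Lemma 5, applied to a slightly shrunken copy, its volume is at most $e^{-t}\operatorname{vol}\mathcal P$.

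Let $x^*$ be a minimizer. Every point of $(1-\epsilon/2)x^*+(\epsilon/2)\mathcal X$ has error at most $\epsilon$. Once the volume falls below $(\epsilon/2)^d\operatorname{vol}\mathcal X$, one of these points has been removed, and the query that removed it has a smaller value. We obtain the following.

*Theorem 4:* For $d\ge2$, $\epsilon\in(0,1)$ and every integer $t\ge1$, a deterministic method reaches error $\epsilon$ in at most $1+(d/t)\log(2/\epsilon)$ rounds, using batches of size $Q$ with
$$\log Q\le Ct^{3/2}\sqrt d\,\log^C(d+1).$$

For $\epsilon\le1/d$, then, the speedup is bounded when $\log Q\le\sqrt d$. It is polynomial in $d$ when $\log Q\ge d^{1/2+\gamma}$, for any fixed $\gamma>0$.

## V. SUMMARY AND FUTURE WORK

We have determined, up to a constant factor, the time that a deterministic method needs to minimize a convex Lipschitz function through a delayed oracle. The delay multiplies the sequential complexity at every accuracy. This remains true until the logarithm of the number of outstanding queries exceeds about $\sqrt d$, and it fails shortly after that. Below this threshold, pipelining and parallel workers can help only if the method uses randomness.

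Our analysis has two limits. It assumes that every answer is delayed before it influences another query. It therefore does not cover consensus methods such as that of [1], in which a node uses the subgradients of its own summand immediately. It also gives no improved bound for methods with an unlimited supply of random bits. Within our model, it would be interesting to find the exact speedup for $\sqrt d\ll\log Q\ll d$, and the least number of random bits that yields a polynomial speedup with polynomial batches.
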